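# ON DISCRIMINANTS WHICH APPROACH THE BAYES ERROR OF AN UNKNOWN INDEPENDENT SUBSEQUENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two classes are to be separated using a vector $X$ of dimension $d$, of which only the $k$-dimensional marginal distributions are known. Suppose that some unknown subsequence of the coordinates is independent under both classes and has Bayes error at most $b\le 1/2$. L. K. Jones gave an additive discriminant which asymptotically does as well as such a subsequence, provided that the whole sequence is finitely dependent and the coefficients of the discriminant are small.

We remove both conditions by extending his solution to order $k$. The resulting randomized rule has error at most $b+C/k$ for all $k$, and at most $b(1+C\log(1/b)/k)$ for $k\ge C\log(1/b)$. The constant $C$ is absolute, and the dimension and the remaining dependence are arbitrary. For equal priors, $b\le 1/8$ and $k\ge C\log(1/b)$, we show that the excess $b\log(1/b)/k$ is optimal up to a constant factor among all rules determined by these marginals, even under finite dependence. Versions using polynomial moments (for bounded variables) and sample data (for finitely valued variables) follow.

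## CONTENTS

I. Introduction
II. The Solution of Order $k$
III. Functions of the Log-Likelihood Ratio
IV. The Error Bound
V. The Lower Bound
VI. Polynomial Discriminants and Sample Data

## I. INTRODUCTION

An observation $X=(x_1,\dots,x_d)$ comes from class 1 or class 2. The classes have prior probabilities $\pi_1,\pi_2>0$ and distributions $P_1,P_2$ on $R^d$. For large $d$ we cannot expect to know these distributions, but we may know their marginals on a few coordinates at a time.

Call a subsequence $(x_j)_{j\in I}$ *independent* if its members are mutually independent under both $P_1$ and $P_2$. Let $B(I)$ be the Bayes error based on that subsequence alone, and let $B$ be the least value of $B(I)$ over independent subsequences. If the best $I$ were known, a sum of marginal log-likelihood ratios would attain $B$. The marginals, however, need not reveal which subsequences are independent. How closely can $B$ be approached?

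Jones [1, Theorems 3 and 4] considered discriminants $\sum a_jf_j(x_j)$ which minimize a weighted sum of the two class variances. Using a central limit theorem of Chen [2], he outlined a proof that their error is asymptotically at most that of an independent subsequence. He assumed that the sequence is uniformly bounded and finitely dependent, and that the computed coefficients satisfy a smallness condition. His version based on moments also requires the subsequence to be identically distributed.

We shall obtain, with no assumption on $P_1$ and $P_2$, a rule determined by the priors and the $k$-dimensional marginals for which

$$\text{error}\le b\Big(1+\frac{C\log(1/b)}{k}\Big)\qquad\text{whenever } B\le b\le\tfrac12 \text{ and } k\ge C\log(1/b).$$

We then prove a matching lower bound for equal priors and $b\le1/8$. Our rule uses marginals of dimension $k$ where Jones used pairs. The lower bound shows that this is necessary: no fixed $k$ gives his conclusion under finite dependence alone.

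Later work on discrimination from moments [3, 4] or marginals [5, 6] is concerned with the worst distribution consistent with the data, and [5, 6] give guarantees within a factor of two of that benchmark. The program defining our rule is, apart from the choice of functions, the dual of Lasserre's relaxation of the total variation distance [7]. He proved convergence for a fixed pair of distributions under a growth condition, without a rate.

The closest quantitative results concern $k$-wise independence. It determines the probability of a halfspace to within $O(k^{-1/2})$ on the uniform cube [8, 9], and there are extensions to product distributions under moment conditions [10]. The exponent $1/2$ cannot be improved [11]. Hence approximating the Bayes rule of the subsequence does not by itself give the rate $1/k$. We use in addition that a wrong decision near the threshold costs little. Functions of bounded order appear in [10], and Fourier smoothing of a threshold in [9]. Our Lemma 2 is a variant of a lemma of Gopalan, Kane and Meka [12].

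Throughout, $\omega\in\{1,2\}$ denotes a class and $E_\omega$ denotes expectation under $P_\omega$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

## II. THE SOLUTION OF ORDER $k$

**Def. 1:** A function has *order* $r$ if it is a finite sum of bounded measurable functions, each depending on at most $r$ coordinates. Let $\mathcal S_r$ be the set of finite sums of squares of real functions of order $r$. A pair $(u,v)$ is *admissible of order $k$* if $u$, $v$ and $u+v-1$ all belong to $\mathcal S_{\lfloor k/2\rfloor}$. Its *cost* is

$$R(u,v)=\pi_1E_1u+\pi_2E_2v .$$

Let $V_k$ be the infimum of the cost. A *solution of order $k$* is an admissible pair of cost at most $V_k+e^{-k}$.

The cost depends only on the priors and the $k$-dimensional marginals. To an admissible pair we attach the rule

$$\text{choose class 2 with probability } \frac{u(X)}{u(X)+v(X)} .$$

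Since $u+v\ge1$, the error of this rule is at most $R(u,v)$. Constant pairs show that $V_k\le1/2$.

This extends the minimal variance solution of [1]. If $f$ is additive and $0<\beta<1$, then $u=f^2/\beta$ and $v=(1-f)^2/(1-\beta)$ are admissible of order 2, because

$$u+v-1=\frac{(f-\beta)^2}{\beta(1-\beta)}.$$

When the two class means of $f$ are fixed, minimizing the cost amounts to minimizing a weighted sum of its two variances.

It will be enough to satisfy the constraint approximately.

**Lemma 1** Let $u_0,v_0,w_0\in\mathcal S_r$ and $\Delta=u_0+v_0-w_0-1$. If $k\ge4r$, then

$$V_k\le R(u_0,v_0)+(E_1\Delta^2)^{1/2}.$$

*Proof:* For $\epsilon>0$ put $u=u_0+(\Delta-\epsilon)^2/(4\epsilon)$. Then $u+v_0-1=w_0+(\Delta+\epsilon)^2/(4\epsilon)$. As $\Delta$ has order $2r$, the pair $(u,v_0)$ is admissible. The added cost is at most $((E_1\Delta^2)^{1/2}+\epsilon)^2/(4\epsilon)$. Let $\epsilon$ decrease to $(E_1\Delta^2)^{1/2}$. ∎

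## III. FUNCTIONS OF THE LOG-LIKELIHOOD RATIO

In this section we fix an independent subsequence and relabel it $x_1,\dots,x_n$. We assume that each $x_j$ takes finitely many values, with probability functions $p_{1j},p_{2j}$. Functions of $X$ are then functions on a finite product set. Put

$$\ell_j=\log\frac{p_{2j}}{p_{1j}},\qquad H_j=\frac12\sum(\sqrt{p_{1j}}-\sqrt{p_{2j}})^2\le1,\qquad H=1+\sum_jH_j .$$

We first separate the moderate values of $\ell_j$ from the others. Let $G_j$ be the set where both probabilities are positive and $|\ell_j|\le1$. On this set $(\sqrt{p_{1j}}-\sqrt{p_{2j}})^2\ge c(p_{1j}+p_{2j})\ell_j^2$, and off it $(\sqrt{p_{1j}}-\sqrt{p_{2j}})^2\ge c(p_{1j}+p_{2j})$. If $P_1(G_j)<1/2$, it follows that $H_j\ge c$, and in that case we redefine $G_j$ to be empty. With $a_j=\ell_j$ on $G_j$ and $a_j=0$ elsewhere, we have

$$P_\omega(G_j^c)+E_\omega a_j^2\le CH_j. \tag{1}$$

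For nonempty $G_j$ let $\lambda_j$ be the law of $x_j$ under $P_1$ given $G_j$. Then

$$E_{\lambda_j}a_j^2\le CH_j,\qquad E_{\lambda_j}e^{\sigma a_j}\le1+CH_j\quad(|\sigma|\le1). \tag{2}$$

For the second inequality note that $E_{\lambda_j}e^{a_j}=P_2(G_j)/P_1(G_j)=1+O(H_j)$. Since $e^{\sigma a}=1+\sigma a+O(a^2)$, this gives $E_{\lambda_j}a_j=O(H_j)$ and hence (2).

For $0<h\le1$ define

$$D_j(h)=E\min\{1,(a_j-a_j')^2/h^2\},\qquad D(h)=\sum_jD_j(h),$$

where $a_j,a_j'$ are independent copies under $\lambda_j$, and $D_j=0$ if $G_j$ is empty. The function $D$ is continuous, and by (2)

$$D(h)\le CH/h^2. \tag{3}$$

Let $S=\sum_ja_j$. Define the *pattern* $\tau=(\tau_1,\dots,\tau_n)$ of $X$ by $\tau_j=*$ if $x_j\in G_j$, and $\tau_j=x_j$ otherwise. Let $e_\tau=\bigotimes_j e_{\tau_j}$ be orthonormal vectors indexed by the patterns.

**Lemma 2** Let $\zeta=\sigma+it$ with $|\sigma|\le1$ and $|t|\le1/h$, and put $A_\zeta(X)=e^{\zeta S}e_\tau$. For each $r\ge0$ there is a vector function $\tilde A_\zeta$ of order $r$, continuous in $\zeta$, such that under both classes

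$$\|A_\zeta\|_{L^4}\le M,\qquad \|A_\zeta-\tilde A_\zeta\|_{L^4}\le2^{-r}M,\qquad M=e^{C(H+D(h))}.$$

*Proof:* Write $A_\zeta=\bigotimes_jy_j$ with $y_j=e^{\zeta a_j}e_{\tau_j}$. Let $m_j=E_{\lambda_j}y_j$, or $m_j=e_*$ if $G_j$ is empty. Put $W_j=y_j-m_j$. These vectors are uniformly bounded, and $\|m_j\|\le1+CH_j$ by (2). We claim that

$$E_\omega\|W_j\|^2+\|E_\omega W_j\|\le C(H_j+D_j). \tag{4}$$

By (1), the complement of $G_j$ contributes $O(H_j)$ to each term. For $|a|,|a'|\le1$ we have $|e^{\zeta a}-e^{\zeta a'}|\le C\min\{1,|a-a'|/h\}$. Therefore $E_{\lambda_j}\|W_j\|^2\le CD_j$, while $E_{\lambda_j}W_j=0$. On $G_j$ the two class distributions are $P_1(G_j)\lambda_j$ and $P_1(G_j)e^{a_j}\lambda_j$. Finally

$$\|E_{\lambda_j}e^{a_j}W_j\|=\|E_{\lambda_j}(e^{a_j}-1)W_j\|\le C\sqrt{H_jD_j}.$$

This proves (4).

For bounded vectors, $\|m+w\|^4\le\|m\|^4+4\|m\|^2\,\mathrm{Re}\langle m,w\rangle+C\|w\|^2$. So for complex $|z|\le2$,

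$$E_\omega\|m_j+zW_j\|^4\le1+C(H_j+D_j).$$

By independence, the polynomial $F(z)=\bigotimes_j(m_j+zW_j)$ satisfies $\|F(z)\|_{L^4}\le M$ for $|z|\le2$. We have $F(1)=A_\zeta$. The coefficient of $z^l$ has order $l$, and by Cauchy's formula its $L^4$ norm is at most $2^{-l}M$. Let $\tilde A_\zeta$ be the sum of the coefficients with $l\le r$. ∎

**Def. 2:** Let $\mathcal B_h$ be the set of entire functions of exponential type at most $1/h$ which are bounded and nonnegative on the real axis. Let $\mathcal C(K)$ be the set of pointwise limits of finite sums

$$\sum_le^{\sigma_lS}f_{l,\tau}(S),\qquad \sigma_l\in[-1,1],\quad f_{l,\tau}\in\mathcal B_h,\quad \sum_l\max_\tau\sup f_{l,\tau}\le K .$$

Here $S$ and $\tau$ are evaluated at $X$, and suprema are over the real axis.

**Lemma 3** There is an absolute constant $C_0$ with the following property. For $q\in\mathcal C(K)$ and $r\ge0$ there is $\tilde q\in\mathcal S_r$ such that, under both classes,

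$$\|q-\tilde q\|_{L^2}\le K2^{-r}e^{C_0(H+D(h))}.$$

*Proof:* The domain is finite, so the limit in Def. 2 can be absorbed in the constant. By addition it suffices to treat one term $q=e^{\sigma S}f_\tau(S)$ with $\sup f_\tau\le K$.

We use the Fejér–Riesz theorem for entire functions [13, §7.5]: a function of exponential type at most 1, bounded and nonnegative on the real axis, equals $|F|^2$ there for some entire $F$ of type at most $1/2$. Write accordingly $f_\tau(hs)=|F_\tau(s)|^2$.

Fix a Schwartz function $\gamma$ with $\|\gamma\|_2=1$ whose Fourier transform is supported in $[-\frac12,\frac12]$. Define $T_\tau:L^2[-1,1]\to L^2(R)$ by

$$(T_\tau\phi)(y)=\int F_\tau(z)\gamma(z-y)\check\phi(z)\,dz,\qquad \check\phi(z)=\frac1{2\pi}\int_{-1}^1\phi(t)e^{-itz}dt .$$

By the inequality of Young and the identity of Plancherel, $\|T_\tau\|^2\le CK$.

For $\phi_s(t)=e^{its}$ we have $\check\phi_s(z)=\sin(s-z)/(\pi(s-z))$. This kernel reproduces square integrable functions of type at most 1. Hence $(T_\tau\phi_s)(y)=F_\tau(s)\gamma(s-y)$, and so $\|T_\tau\phi_s\|^2=f_\tau(hs)$.

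Let $T$ be the direct sum of the $T_\tau$. Let $A(X)$ be the function $t\mapsto A_{\sigma/2+it/h}(X)$ on $[-1,1]$, and define $\tilde A(X)$ likewise. Then $q=\|TA\|^2$. Put $\tilde q=\|T\tilde A\|^2$. This is a positive semidefinite quadratic form in finitely many real functions of order $r$, so it lies in $\mathcal S_r$. Moreover

$$|q-\tilde q|\le CK\,\|A-\tilde A\|\,(2\|A\|+\|A-\tilde A\|).$$

The result follows from the Cauchy–Schwarz inequality and Lemma 2, integrated over $t$. ∎

We next construct a pair of functions of one real variable. For $0\le\theta\le1$ put

$$m_\theta(s)=\min\{e^{-\theta s},e^{(1-\theta)s}\}.$$

The concentration function of a random variable $\Lambda$ is $\mathcal Q(t)=\sup_sP(s\le\Lambda\le s+t)$.

**Lemma 4** For $0<h\le1$ and $0\le\theta\le1$ there are functions $u_\theta,v_\theta$ on the real line with the following properties.

a) Each of $u_\theta$, $v_\theta$ and $u_\theta+v_\theta-1$ is a pointwise limit of finite sums $\sum_le^{\sigma_ls}f_l(s)$ with $\sigma_l\in[-1,1]$, $f_l\in\mathcal B_h$ and $\sum_l\sup f_l\le C$.

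b) For every real random variable $\Lambda$,

$$E\big[u_\theta(\Lambda)e^{-\theta\Lambda}+v_\theta(\Lambda)e^{(1-\theta)\Lambda}\big]\le Em_\theta(\Lambda)+C\big(h^2\mathcal Q(1)+h\mathcal Q(h)\big).$$

*Proof:* Fix an even Schwartz probability density $g$ whose Fourier transform is supported in $[-1,1]$. Let $\xi$ have density $g_h(s)=g(s/h)/h$. With $\bar\theta=1-\theta$, put

$$U_+(s)=E[e^{-\theta(s-\xi)};\xi<s],\qquad U_-(s)=E[e^{\bar\theta(s-\xi)};\xi>s],\qquad \Gamma(s)=E[\xi;\xi>s].$$

The functions $U_\pm$ are convolutions of $g_h$ with functions taking values in $[0,1]$, so they lie in $\mathcal B_h$. Also $\Gamma(s)=h\Gamma_1(s/h)$, where $\Gamma_1$ is a fixed nonnegative Schwartz function with $\Gamma_1'=-sg$. Thus $\Gamma$ and $s^2\Gamma$ lie in $\mathcal B_h$ and are bounded by $C$. Define

$$u_\theta=e^{\theta s}(U_++\bar\theta\,\Gamma),\qquad v_\theta=e^{-\bar\theta s}(U_-+\theta\,\Gamma).$$

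These two functions satisfy a).

To treat the third, let

$$\varphi(z)=e^z-1-z=z^2\int_0^1(1-\rho)e^{\rho z}d\rho .$$

Since $E[\xi;\xi<s]=-\Gamma(s)$, direct substitution gives

$$u_\theta+v_\theta-1=E[\varphi(\theta\xi);\xi<s]+E[\varphi(-\bar\theta\xi);\xi>s]+\Gamma(s)\big(\bar\theta\varphi(\theta s)+\theta\varphi(-\bar\theta s)\big).$$

The first term equals

$$\int_0^1(1-\rho)\theta^2e^{\rho\theta s}\,E[\xi^2e^{-\rho\theta(s-\xi)};\xi<s]\,d\rho .$$

The inner expectation is a convolution of $s^2g_h$ with a function taking values in $[0,1]$. It therefore lies in $\mathcal B_h$ and is bounded by $C$. The second term is symmetric to the first. The last term is an integral of exponentials $e^{\sigma s}$, $|\sigma|\le1$, multiplied by $s^2\Gamma$, with nonnegative weights of total mass at most 1. Riemann sums now give a).

For b), observe that

$$u_\theta e^{-\theta s}+v_\theta e^{\bar\theta s}=m_\theta*g_h+\Gamma .$$

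Dividing the line into intervals of length $h$ gives $E\Gamma(\Lambda)\le Ch\mathcal Q(h)$.

In the sense of distributions, $m_\theta''$ is $\psi$ minus a unit mass at 0, where $\psi=\theta^2m_\theta$ for $s>0$ and $\psi=\bar\theta^2m_\theta$ for $s<0$. Put $J(y)=\frac12E(|\xi|-|y|)_+$. Taylor's formula and the symmetry of $\xi$ give

$$m_\theta*g_h-m_\theta=m_\theta''*J\le\psi*J,\qquad \int J=\tfrac12E\xi^2\le Ch^2 .$$

The suprema of $\psi$ over the intervals between consecutive integers have sum at most $C$, uniformly in $\theta$. Hence $E\psi(\Lambda+y)\le C\mathcal Q(1)$ for every $y$, and b) follows. ∎

## IV. THE ERROR BOUND

We need two classical facts [14, Chapters III and V]. Let $\Lambda$ be a constant plus a sum of independent variables $Y_j$ with $|Y_j|\le1$. Let $\varsigma^2$ be its variance, and let $Y_j'$ be independent copies of the $Y_j$. Esseen's inequality states that

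$$\mathcal Q(t)\le C\Big(\sum_jE\min\{1,(Y_j-Y_j')^2/t^2\}\Big)^{-1/2}. \tag{5}$$

The Berry–Esseen theorem states that the distribution function of $(\Lambda-E\Lambda)/\varsigma$ is within $C/\varsigma$ of the standard normal one. These imply

$$\mathcal Q(1)\le\frac C{1+\varsigma},\qquad Ee^{-|\Lambda-E\Lambda|}\ge\frac c{1+\varsigma}. \tag{6}$$

The first bound follows from (5) with $t=2$. For the second, fix a sufficiently large absolute constant $t_0$. If $\varsigma\ge t_0$, the Berry–Esseen theorem gives $P(|\Lambda-E\Lambda|\le t_0)\ge1/\varsigma$. If $\varsigma<t_0$, Chebyshev's inequality gives $P(|\Lambda-E\Lambda|\le2t_0)\ge3/4$.

**Theorem 1** There is an absolute constant $C$ such that the following holds for all $d$, all priors and all $P_1,P_2$. If $0<b\le1/2$, $B\le b$ and $k\ge C\log(1/b)$, then

$$V_k+e^{-k}\le b\Big(1+\frac{C\log(1/b)}k\Big). \tag{7}$$

For every $k\ge1$,

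$$V_k+e^{-k}\le B+\frac Ck. \tag{8}$$

In particular these bounds hold for the error of any solution of order $k$.

*Proof:* We first show, for an independent subsequence $I$ as in Section III, that

$$V_k\le B(I)\Big(1+\frac{CH}k\Big)+e^{-ck}\qquad\text{if }k\ge C_1H, \tag{9}$$

where $C_1$ is a sufficiently large absolute constant. We shall define $u$ and $v$ separately on each pattern and then reduce their order.

*Step 1. The scale.* Put $\eta=1/(10(1+C_0))$. By (3), $D(1)\le\eta k$. If $D(1/k)\le\eta k$, take $h=1/k$. Otherwise choose $h\in(1/k,1]$ with $D(h)=\eta k$. In both cases

$$D(h)\le\eta k,\qquad h^2\le CH/k. \tag{10}$$

Let $\mu_\omega=\pi_\omega\prod_jp_{\omega j}$. On patterns which are null under both classes put $(u,v)=(1,0)$. For the other patterns define

$$s_\tau=\log(\pi_2/\pi_1)+\sum_{j:\tau_j\ne*}\ell_j(\tau_j)\in[-\infty,\infty].$$

On such a pattern $\log(\mu_2/\mu_1)$ equals $\Lambda=s_\tau+S$. Call it *regular* if $|s_\tau|\le\eta k$ and at most $\eta k/2$ of its entries differ from $*$.

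*Step 2. Irregular patterns.* Put $(u,v)=(0,1)$ if $s_\tau<-\eta k$, and $(u,v)=(1,0)$ on the other irregular patterns. Those with $|s_\tau|>\eta k$ cost in total at most

$$e^{-\eta k}(E_1e^S+E_2e^{-S})\le2e^{CH-\eta k}.$$

Here we used $E_1e^{a_j}=P_2(G_j)+P_1(G_j^c)\le1+CH_j$ and its analogue for $E_2e^{-a_j}$. By the exponential Markov inequality and (1), the remaining ones cost at most

$$e^{-\eta k/2}\prod_j(1+2P_1(G_j^c))\le e^{CH-\eta k/2}.$$

*Step 3. Regular patterns.* Fix a regular pattern. On it we use Cramér's exponential change of measure, $\nu_\theta=e^{\theta\Lambda}\mu_1/Z_\theta$, where $Z_\theta$ normalizes the total mass to 1. Under $\nu_\theta$ the coordinates with $\tau_j=*$ are independent, and their densities with respect to $\lambda_j$ lie between $e^{-2}$ and $e^2$. By (2), the variance of $\Lambda$ satisfies $\varsigma^2\le CH$. This variance is also the derivative in $\theta$ of the mean of $\Lambda$.

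Choose $\theta\in\{0,1/k,\dots,1\}$ as follows.

- If the mean at $\theta=0$ is nonnegative, take $\theta=0$.
- Otherwise, if the mean at $\theta=1$ is nonpositive, take $\theta=1$.
- Otherwise take a grid point nearest to a zero of the mean. The mean there has absolute value at most $CH/k\le1$.

Now $m_0$ is nondecreasing, $m_1$ is nonincreasing, and $\log m_\theta$ has Lipschitz constant at most 1. So in each case, with $E$ denoting expectation under $\nu_\theta$,

$$m_\theta(\Lambda)\ge e^{-1}m_\theta(\Lambda-E\Lambda)\ge e^{-1-|\Lambda-E\Lambda|}.$$

By (6), the contribution of this pattern to $B(I)$ is

$$B_\tau=\sum\min(\mu_1,\mu_2)=Z_\theta\,Em_\theta(\Lambda)\ge\frac{cZ_\theta}{1+\varsigma}. \tag{11}$$

Put $(u,v)=(u_\theta(\Lambda),v_\theta(\Lambda))$ on the pattern. Its contribution to the cost is $Z_\theta E[ue^{-\theta\Lambda}+ve^{(1-\theta)\Lambda}]$. By Lemma 4 this is at most

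$$B_\tau+CZ_\theta\big(h^2\mathcal Q(1)+h\mathcal Q(h)\big).$$

If $h=1/k$, then $h\mathcal Q(h)\le1/k$. Otherwise $D(h)=\eta k$. Since each $D_j\le1$, regularity shows that the sum in (5), with $t=h$, is at least $e^{-4}\eta k/2$. Thus $\mathcal Q(h)\le C/\sqrt k$. By (10), in either case

$$h\mathcal Q(h)\le C\sqrt H/k .$$

Using (6), (10), (11) and $1+\varsigma\le C\sqrt H$, we find that the pattern costs at most $B_\tau(1+CH/k)$. Summing over all patterns,

$$R(u,v)\le B(I)(1+CH/k)+3e^{CH-\eta k/2}. \tag{12}$$

*Step 4. Reduction of the order.* Let $w=u+v-1$. Translation by $s_\tau$ preserves $\mathcal B_h$ and multiplies each exponential in Lemma 4a) by at most $e^{\eta k}$. At most $k+1$ values of $\theta$ occur, and patterns with the same $\theta$ use the same exponents. Hence $u,v,w\in\mathcal C(K)$ with $K=Cke^{\eta k}$.

Apply Lemma 3 with $r=\lfloor k/4\rfloor$. We obtain $u_0,v_0,w_0\in\mathcal S_r$ whose $L^2$ distances from $u,v,w$, under either class, are at most

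$$Ck\exp\big(C_0H+k/10-(k/4)\log2\big).$$

Since $(\log2)/4>1/10$, this is exponentially small in $k$ when $k\ge C_1H$. Lemma 1 and (12) now give (9).

*Step 5. Conclusion.* For general variables let $H_j=1-\int\sqrt{dP_{1j}\,dP_{2j}}$, where $P_{\omega j}$ is the law of $x_j$. This agrees with the earlier definition. Replace each $x_j$ by its cell in a finite partition of the line. This preserves independence and does not increase $H_j$. Along refining partitions which generate the Borel sets, the Bayes error tends to $B(I)$, by martingale convergence of the posterior probability. So (9) holds for every independent subsequence.

Let $L=\log(1/b)$, and choose $I$ with $B(I)\le b$. Since $\min(\mu_1,\mu_2)\le\sqrt{\mu_1\mu_2}$, every independent $I'$ satisfies

$$B(I')\le\exp\Big(-\sum_{j\in I'}H_j\Big).$$

If $\sum_{j\in I}H_j>L$, we may therefore replace $I$ by a subset whose sum lies in $(L,L+1]$, and still have $B(I)\le b$. Thus we may assume $H\le L+2\le4L$. For $k\ge CL$ we have $e^{-ck}+e^{-k}\le CbL/k$. Hence (9) gives (7).

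For bounded $k$, (8) is trivial. For large $k$, apply (7) with $b=\max\{B,e^{-k/C}\}$ and use $b\log(1/b)\le1$. ∎

The proof applies equally when each $x_j$ is a vector. So the solution of order $pk$ satisfies the same bounds with $B$ replaced by the Bayes error of any family of blocks, each of at most $p$ coordinates, which are mutually independent under both classes.

## V. THE LOWER BOUND

We use the notion of finite dependence in [1], keeping track of the constant.

**Def. 3:** A sequence is *finitely dependent with constant $\kappa$* if each nonempty finite set $A$ of its variables lies in a set $A'$, with $|A'|\le\kappa|A|$, such that the variables in $A$ are independent of those outside $A'$.

**Theorem 2** Let $\pi_1=\pi_2=1/2$, $0<b\le1/8$ and $k\ge1$. Put $L=\log(1/b)$ and $N=\max\{k+1,\lceil40L\rceil\}$. There are two problems in dimension $N+3$, with finitely valued variables, such that:

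a) their $k$-dimensional marginals agree under each class;

b) each has an independent subsequence with Bayes error exactly $b$;

c) each is finitely dependent with constant 4 under both classes;

d) every rule, randomized or not, has error at least $b\big(1+L/(160N)\big)$ in one of them.

*Proof:* The variables are $y\in\{0,1\}^N$, two signs $s,s'$, and one variable $z$. We use the classical fact that a parity cannot be detected from a proper subset of uniform bits. It will hide which of the two signs belongs to the independent subsequence.

Choose an integer $t$ so that $\delta=(2t-N)/N$ satisfies

$$\frac L{40N}\le\delta^2\le\frac L{10N},\qquad\delta>0 .$$

This is possible because $LN\ge160$. Note that $\delta\le1/20$. Put $q=(1-\delta)/(1+\delta)=(N-t)/t$.

Under class 1 let $y$ be uniform, with probability function $f_1$. Under class 2 let its bits be independent, each with odds $q^{-2}$ of being 1, and call its probability function $f_2$. Write $|y|$ for the number of ones. Choose weights $0<w_1,w_2\le1/2$ with $w_1f_1=w_2f_2$ on the layer $|y|=t$. Their common scale will be fixed later. Then

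$$\frac{w_2f_2(y)}{w_1f_1(y)}=q^{-2(|y|-t)}. \tag{13}$$

Under class $\omega$ let $z$ be independent of all the other variables, equal to 0 with probability $2w_\omega$, and equal to $\omega$ otherwise. The class is revealed unless $z=0$. Hence the Bayes error of $(z,y)$ is

$$B_0=\sum_y\min(w_1f_1,w_2f_2).$$

Let $T$ be the contribution of the layer $|y|=t$ to this sum. Each step away from that layer multiplies the contribution by at most $q$. Indeed, passing from $l\ge t$ to $l+1$ gives the factor $(N-l)/(l+1)\le q$, and passing from $l\le t$ to $l-1$ gives $q^2l/(N-l+1)\le q$. Therefore

$$B_0\le T\,\frac{1+q}{1-q}=\frac T\delta. \tag{14}$$

In the first problem the conditional law of $(s,s')$ given $y$ is as follows.

| | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| class 1, $\lvert y\rvert-t$ even | $1/2$ | $0$ | $\delta/2$ | $(1-\delta)/2$ |
| class 1, $\lvert y\rvert-t$ odd | $(1-\delta)/2$ | $\delta/2$ | $0$ | $1/2$ |
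| class 2 | $1/2$ | $\delta/4$ | $\delta/4$ | $(1-\delta)/2$ |

The second problem is obtained by exchanging $s$ and $s'$.

*Proof of a) and c).* Under class 2 the problems coincide. Under class 1 the two conditional laws differ by $(-1)^{|y|-t}$ times a fixed signed measure. This difference vanishes on summing over any one bit of $y$. Since $k<N$, a) follows.

If any one bit of $y$ is deleted, then the remaining bits, $z$, and the pair $(s,s')$ are mutually independent under each class. Given $A$, add to it $s$, $s'$ and one bit of $y$ not in $A$, if there is such a bit. The resulting set $A'$ has at most $|A|+3$ members and satisfies Def. 3. This proves c).

*Proof of b).* In the first problem $s$ is independent of $y$ under both classes. It equals $+$ with probability $1/2$ under class 1 and $1/2+\delta/4$ under class 2. So $(z,y,s)$ is an independent subsequence.

The likelihood ratio of $s$ lies in $[q^2,q^{-2}]$. By (13), observing $s$ does not change the optimal decision off the layer $|y|=t$. On that layer it multiplies the error by $1-\delta/4$. Thus the subsequence has Bayes error

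$$B_1=B_0-\delta T/4. \tag{15}$$

The same is true of $(z,y,s')$ in the second problem.

It remains to fix the scale of the weights. We have

$$\Big|\log\frac{w_2}{w_1}\Big|=N\big|(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)-\log(1+\delta^2)\big|\le N\delta^2 .$$

By the Cauchy–Schwarz inequality,

$$\sum\min(f_1,f_2)\ge\tfrac12\Big(\sum\sqrt{f_1f_2}\Big)^2=\tfrac12(1+\delta^2)^{-N}.$$

So when the larger weight is $1/2$, we have $B_0\ge\frac14e^{-2N\delta^2}$. Since $T\le B_0$ and $L\ge\log8$, it follows that

$$B_1\ge\tfrac15e^{-L/5}\ge e^{-L}=b .$$

As $B_1$ is proportional to the common scale, we may reduce the scale until $B_1=b$.

*Proof of d).* Consider the equal mixture of the two problems. When $|y|-t$ is even, and in particular when $|y|=t$, the conditional law of $(s,s')$ in the mixture is the same under both classes. When $|y|-t$ is odd, its likelihood ratio lies in $[1-\delta,(1-\delta)^{-1}]\subset[q^2,q^{-2}]$.

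By (13), the two signs are therefore of no use in the mixture, and its Bayes error is $B_0$. Every rule has error at least $B_0$ in one of the two problems. By (14) and (15),

$$B_0\ge b+\frac{\delta^2B_0}4\ge b\Big(1+\frac L{160N}\Big).\qquad∎$$

A procedure which sees only the $k$-dimensional marginals must use the same rule in both problems. Let $\mathcal E_k(b)$ be the least worst-case error of such a procedure, over all dimensions and all problems with equal priors and $B\le b$. Theorems 1 and 2 give

$$c\,\frac{b\log(1/b)}k\le\mathcal E_k(b)-b\le C\,\frac{b\log(1/b)}k\qquad\big(0<b\le\tfrac18,\ k\ge C\log(1/b)\big).$$

We do not determine the best constants, nor the order of $\mathcal E_k(b)$ when $k$ is much smaller than $\log(1/b)$.

Appending constant variables turns the two examples into infinite, uniformly bounded, finitely dependent sequences. Thus, without a further hypothesis such as smallness, the conclusion of [1, Theorem 3] fails for every procedure based on marginals of a fixed dimension.

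## VI. POLYNOMIAL DISCRIMINANTS AND SAMPLE DATA

Suppose first that only moments are available. Define $V_{k,Q}$ as in Def. 1, but let the functions being squared be polynomials of degree at most $Q$, each monomial involving at most $\lfloor k/2\rfloor$ variables. This is a semidefinite program. Its data are moments of the form $x_{j_1}^{q_1}\cdots x_{j_k}^{q_k}$.

**Theorem 3** If $x_1,\dots,x_d$ are bounded, then $\lim_{Q\to\infty}V_{2k,Q}\le V_k$.

*Proof:* Take an admissible pair $(u,v)$ of order $k$. The representations of $u$, $v$ and $w=u+v-1$ as sums of squares involve finitely many bounded functions of at most $\lfloor k/2\rfloor$ coordinates. Approximate each of these in $L^4(P_1+P_2)$ by a polynomial in the same coordinates. This is possible because the support is bounded.

The resulting sums of squares $u_0,v_0,w_0$ approach $u,v,w$ in $L^2(P_1+P_2)$. The construction in Lemma 1 turns them into an admissible polynomial pair of order $2k$, whose cost approaches $R(u,v)$. ∎

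Hence the bounds of Theorem 1 carry over to polynomial discriminants of sufficiently high degree. As in [1, Theorem 4], the degree required depends on the distributions. The subsequence, however, need not be identically distributed.

Suppose next that each $x_j$ takes values in a known set of $p\ge2$ points. The functions of order $k$ then form a space of dimension at most $(pd)^k$, and Def. 1 is a semidefinite program of size $(pd)^{O(k)}$.

**Theorem 4** In this setting take $n$ independent labelled observations, and minimize the sample version of the cost, to within $1/n$, over admissible pairs of order $k$. The expected error of the resulting rule is at most

$$V_k+C\sqrt{(pd)^k/n}.$$

*Proof:* The rule attached to $(u,v)$ is the average over $t\in[0,1]$ of the rules which choose class 2 when $u-t(u+v)>0$. These are threshold functions from a linear space of dimension at most $(pd)^k$, so they form a class of at most that VC dimension. For a class of VC dimension $\upsilon$, the expected maximum difference between true and sample error is at most $C\sqrt{\upsilon/n}$ [15, §8.3].

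The sample error of the chosen rule is at most its sample cost. That cost is at most $1/n$ plus the sample cost of any fixed admissible pair. Take expectations, and then the infimum over that pair. ∎

With (8), a sample and a program of size $(pd)^{O(1/\epsilon)}$ therefore give expected error at most $B+\epsilon$. Bounds with a larger power of $1/\epsilon$ in the exponent are known for learning halfspaces under product distributions by polynomial regression [16].

We conclude that the best independent subsequence can be nearly matched without being identified, whatever the other variables may be. For equal priors, $b\le1/8$ and $\epsilon$ below an absolute constant, marginals of dimension proportional to $\epsilon^{-1}\log(1/b)$ are necessary and sufficient to guarantee error $(1+\epsilon)b$ whenever $B\le b$.
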